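# On the Bandwidth of MacEachern's Single-Atoms Dependent Dirichlet Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the single-atoms dependent Dirichlet process is used directly as a model for responses without ties, its posterior mean is a linear smoother. We ask how the copulas of the sticks determine its bandwidth. We consider a predictor in $[0,1]$ with a positive continuous design density, a constant precision, and stationary Gaussian copulas whose correlation function is Hölder continuous and decreases strictly to zero. If the variogram is Lipschitz and uniformly superadditive, and the design density is strictly monotone, the bandwidth has exact order $1/\log n$. The posterior is then consistent, on average over the design, at every weakly continuous family of atomless distributions. If instead the copulas are multivariate totally positive, the bandwidth does not tend to zero, whatever the design density. For Matérn and powered exponential correlations, with long ranges and strictly monotone design densities, this gives a sharp transition in smoothness at the exponential correlation.

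**Keywords:** Bayesian nonparametrics, Copulas, Dependent Dirichlet process, Linear smoothers, Posterior consistency, Total positivity

## 1 Introduction

The dependent Dirichlet process (DDP) of MacEachern (1999, 2000) is a prior for a family of probability measures indexed by a predictor. Its single-atoms version is

$$G_x=\sum_{l\ge1}W_l(x)\,\delta_{\theta_l},\qquad W_l(x)=V_l(x)\prod_{l'<l}\{1-V_{l'}(x)\}.\tag{1}$$

The atoms $\theta_l$ are iid from $G^0$. The sticks $V_l$ are iid processes with $\mathrm{Beta}(1,\alpha)$ marginals, independent of the atoms. Barrientos, Jara and Quintana (2012) parameterized (1) by the copulas of the sticks, and suggested Gaussian copulas with, among others, Matérn and powered exponential correlations. They proved that positive copula densities suffice for full weak support. The support therefore gives no reason to prefer one of these correlations to another.

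Published asymptotic theory for predictor-dependent stick-breaking priors mostly concerns mixtures, in which $G_x$ is convolved with a kernel (Pati et al. 2013; Norets and Pelenis 2014; Iturriaga et al. 2022). It rests on Kullback–Leibler support, which is unavailable when continuous responses are modeled by the discrete $G_x$ itself. For exchangeable data, such direct models were analyzed by James (2008), Jang et al. (2010) and De Blasi et al. (2013), who showed that the absence of ties can mislead the posterior; see also Linero (2026). Arbel et al. (2016) used Gaussian-driven sticks directly for species counts, and Franzolini et al. (2025) described prediction rules for finitely many groups.

In this paper we ask how far along the predictor axis the process borrows strength. If the responses are distinct, the posterior mean of $G_x$ weights them by numbers that depend only on the prior and the design. It therefore has a bandwidth, as a smoothing spline does (Silverman 1984), although the model contains no bandwidth that changes with $n$. We know of no published determination of its order.

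We answer the question for two classes of stationary Gaussian copulas, under the standing assumptions of Section 2.1.

- For a Lipschitz, uniformly superadditive variogram and a strictly monotone design density, the bandwidth has order $1/\log n$ (Theorem 1). The posterior is then consistent, on average over the design, with neither replicates nor a kernel.
- For multivariate totally positive copulas, a positive fraction of the weight remains on distant observations (Theorem 2).

The first class contains the Matérn and powered exponential correlations that are smoother than the exponential, when the range is long enough. The second contains the exponential and all rougher members of these families, for every range.

The mechanism is informally as follows. To avoid ties, a stick must be small at every design point whose observation lies on a later stick. Its Gaussian process must therefore stay high on those points. Adler et al. (2014, Section 5) showed that, under superadditivity, the large deviation cost of staying high on an interval is determined by its endpoints. In that case the posterior allocates the observations from the sparse end of the design to the dense end, and $G_x$ receives its mass as this front passes $x$. Under total positivity, every occupied stick instead leaves some mass everywhere.

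Section 2 derives the smoother. Section 3 proves the main results, and Section 4 discusses their limits. Gaussian estimates are collected in Appendix A.

## 2 The single-atoms process as a smoother

### 2.1 Copulas and design

Let $Z$ be a centered stationary Gaussian process on $\mathbb R$ with unit variance, correlation $\rho$ and variogram $\gamma=1-\rho$. Fix $\alpha>0$ and put

$$v(z)=1-\Phi(z)^{1/\alpha},\qquad V(x)=v(Z(x)).$$

Then $V$ has $\mathrm{Beta}(1,\alpha)$ marginals and the Gaussian copulas associated with $\rho$. The sticks in (1) are copies of $V$, and $G^0$ is an atomless distribution on a Euclidean space. Given $G$, the responses $Y_i\sim G_{x_i}$ are independent. The design $0\le x_1\le\dots\le x_n\le1$ may depend on $n$. We assume throughout:

**(A1)** $\rho$ decreases strictly to $0$ on $[0,\infty)$, and $\gamma(x)=O(x^c)$ for some $c>0$.

**(A2)** $\max_i|F(x_i)-i/n|=O(n^{-c})$ for some $c>0$, where $F$ is a distribution function with a positive continuous density $f$ on $[0,1]$.

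By (A1) we may take $Z$ continuous. Condition (A2) holds almost surely for an ordered iid sample from $F$.

### 2.2 The posterior distribution

Write $Y_i=\theta_{s_i}$, where the labels $s_i$ are conditionally independent with probabilities $W_l(x_i)$. Let $\mathscr D$ be the event that the labels are distinct. Let $\Pi$ be the law of the sticks and labels given $\mathscr D$.

On $\mathscr D$, define the permutation $\pi$ by $s_{\pi(1)}<\dots<s_{\pi(n)}$, and put $A_k=\{\pi(k),\dots,\pi(n)\}$. Let $V_{(k)}=v(Z_{(k)})$ be the stick occupied by observation $\pi(k)$. For $j\in A$, set

$$\ell_{j,A}=V(x_j)\prod_{i\in A\setminus\{j\}}\{1-V(x_i)\},\qquad \psi(j,A)=E\,\ell_{j,A},\qquad \phi(A)=E\prod_{i\in A}\{1-V(x_i)\}.$$

Let $E_{j,A}$ denote expectation under the law of $Z$ with density $\ell_{j,A}/\psi(j,A)$. The next lemma is a predictor-dependent form of the product formula for regenerative compositions (Gnedin and Pitman 2005).

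**Lemma 1.** *Given distinct responses, the sticks and labels have law $\Pi$, the atom $\theta_{s_i}$ equals $Y_i$, and the other atoms are iid from $G^0$. Moreover,*

$$P(\mathscr D)\,\Pi(\pi)=\prod_{k=1}^n\frac{\psi(\pi(k),A_k)}{1-\phi(A_k)},\qquad \phi(A)\le\frac{\alpha}{\alpha+|A|}.\tag{2}$$

*Given $\pi$, the $Z_{(k)}$ are independent, with densities proportional to $\ell_{\pi(k),A_k}$. Independently of them, the $k$th occupied stick is immediately preceded by an unoccupied one with probability $\phi(A_k)$.*

**Proof:** Since $G^0$ is atomless, $\mathscr D$ is almost surely the event that the responses are distinct. Given $\mathscr D$, the responses are iid from $G^0$ and independent of the sticks and labels. This proves the first assertion.

Now group the factors of $\prod_iW_{s_i}(x_i)$ by stick. The $k$th occupied stick contributes $\ell_{\pi(k),A_k}$. Each unoccupied stick between it and the previous occupied one contributes $\prod_{i\in A_k}\{1-V(x_i)\}$. Summing over the numbers of unoccupied sticks gives the product formula and the conditional laws. Finally, Hölder's inequality gives $\phi(A)\le E\{1-V(0)\}^{|A|}$. □

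We use this version of the posterior throughout. If the true distributions are absolutely continuous with respect to $G^0$, every version agrees with it almost surely.

Put $W_{ij}=W_{s_j}(x_i)$ and $w_{ij}=E_\Pi W_{ij}$. Then

$$E[G_{x_i}\mid Y_1,\dots,Y_n]=\sum_jw_{ij}\delta_{Y_j}+\Big(1-\sum_jw_{ij}\Big)G^0 .$$

**Definition 1.** *The mass of the smoother within distance $h$ is*

$$M_n(h)=\frac1n\sum_{i,j:\ |x_i-x_j|\le h}w_{ij}.$$

*The posterior is consistent at a family $\{P_x\}$ of atomless distributions if, for independent $Y_i\sim P_{x_i}$ and every bounded continuous $u$,*

$$\frac1n\sum_iE\big[\,|G_{x_i}u-P_{x_i}u|\ \big|\ Y_1,\dots,Y_n\big]\to0\quad\text{in mean}.$$

## 3 The main results

### 3.1 Preliminaries

All estimates are for large $n$. The positive constants $c,C$ may change from line to line and do not depend on $n$. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. Define $L$, $N$, $r$ and $U$ by

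$$L=\log n,\qquad N=\lceil n/L\rceil,\qquad v(r)=1/N,\qquad U(x)=r\{Z(x)-r\}.$$

Since $v(z)\asymp e^{-z^2/2}/(1+z)$ for $z\ge0$, we have $r^2\sim2L$ and

$$NV(x)\le Ce^{-U(x)},\qquad NV(x)\ge ce^{-U(x)/2}\ \text{ if }-r^2\le U(x)\le0.\tag{3}$$

The usual bounds on Mills' ratio also give

$$|(\log v)'(z)|+|(\log(-\log\Phi))'(z)|\le C(1+|z|),\qquad z\in\mathbb R.\tag{4}$$

By (A2), $x_i=\xi(i/n)+o(1/L)$ uniformly in $i$, where $\xi=F^{-1}$. Thus $N$ consecutive design points span a length of order $1/L$.

We use the Borell–TIS inequality and the following standard facts.

- *Cameron–Martin formula.* If $X$ is a linear combination of values of $Z$ and $H\ge0$, then
$$E[e^XH(Z)]=e^{\operatorname{Var}(X)/2}\,E\big[H\big(Z+\operatorname{Cov}(X,Z(\cdot))\big)\big].\tag{5}$$
- *Sudakov–Fernique inequality.* Of two bounded Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum (Adler and Taylor 2007, Theorem 2.2.3).
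- *Total positivity.* A nonsingular Gaussian density is multivariate totally positive of order two (MTP$_2$) when its precision matrix has nonpositive off-diagonal entries. Multiplication by positive functions of single coordinates preserves this property. Under an MTP$_2$ density, increasing functions are nonnegatively correlated (Karlin and Rinott 1980).

### 3.2 Superadditive variograms

The first class of copulas is defined by the following condition.

**(A3)** $\gamma$ is Lipschitz on $[0,1]$, and there is $c_0>0$ such that, for $x,y>0$ with $x+y\le1$,

$$\gamma(x+y)-\gamma(x)-\gamma(y)\ge c_0\,\gamma(x+y)\,\frac{\min(x,y)}{x+y}.$$

The inequality holds if $\gamma(x)/x^a$ is nondecreasing on $(0,1]$ for some $a>1$, because $1-t^a-(1-t)^a\ge c\min(t,1-t)$.

**Theorem 1.** *Assume (A1)–(A3), and let $f$ be strictly monotone. Then*

$$M_n(h_n)\to0\ \text{ if }h_n\log n\to0,\qquad M_n(h_n)\to1\ \text{ if }h_n\log n\to\infty .$$

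*Moreover, the posterior is consistent at every weakly continuous family $\{P_x:0\le x\le1\}$ of atomless distributions.*

**Proof:** The proof has four parts. The first two determine $P(\mathscr D)$ up to a factor $e^{O(n)}$, which is enough to describe most sticks on the scale $1/L$. The third shows when the mass of $G_{x_i}$ is used up. The fourth shows which observations receive it.

By reflection we may assume that $f$ increases. Define

$$p(d)=r^{-2}\exp\{-r^2/(2-\gamma(d))\}.$$

Since $\sqrt\gamma$ is increasing and subadditive, $\gamma(d)\ge cd^2$ on $[0,1]$. With (A3), this gives $cd(d'-d)\le\gamma(d')-\gamma(d)\le C(d'-d)$ for $0<d\le d'\le1$. Hence

$$e^{-CL(d'-d)}\le p(d')/p(d)\le e^{-cLd(d'-d)}.\tag{6}$$

Put $d_k=1-x_k$. Let $k^\circ$ be a multiple of $N$ with $C_1N\le n-k^\circ\le(C_1+1)N$, where $C_1$ is a large constant. For $k\le k^\circ$ we have $d_k\asymp(n-k)/n$, so $\prod_{k\le k^\circ}d_k\ge e^{-Cn}$.

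*Part 1: a lower bound.* Divide $\{1,\dots,k^\circ\}$ into blocks of $N$ consecutive indices. Consider the permutations that preserve each block and fix the remaining indices. There are at least $(N/e)^{k^\circ}$ of them.

For each of them, Lemma 4(b) and (6) give $\psi(\pi(k),A_k)\ge c\,d_k^Cp(d_k)/N$ when $k\le k^\circ$. Each of the other $O(N)$ factors is at least $n^{-C}$, by Lemma 2(a). Therefore

$$P(\mathscr D)\ge e^{-Cn}\prod_{k\le k^\circ}p(d_k).\tag{7}$$

*Part 2: a weighted upper bound.* Fix $\epsilon\in(0,1/4)$ and put $k_\epsilon=\lfloor(1-\epsilon)n\rfloor$. From now on, constants may depend on $\epsilon$.

Let $k\le k^\circ$ and $|A|=n-k+1$. Let $a$ and $b$ be the $N$th smallest and $N$th largest elements of $A$, and put $\lambda=(k-a)_+/N$. Counting elements gives

$$a\le k+N,\qquad b-a\ge n-k-2N,\qquad n-b\le(\lambda+2)N.\tag{8}$$

We claim that

$$x_b-x_a\ge d_k-C/L+c\lambda\,\mathbf 1\{k\le k_\epsilon\}/L,\tag{9}$$

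with $C$ depending only on $f$. For $a\ge k$ this follows from (8). For $a<k$, put $s=(k-a)/n\ge\lambda/L$. Then (8) gives

$$x_b-x_a+\frac CL\ge\xi(1-s)-\xi(k/n-s)=1-\xi(k/n)+\int_0^s\{\xi'(k/n-t)-\xi'(1-t)\}\,dt .$$

The function $\xi'$ is continuous and strictly decreasing. The integrand is therefore nonnegative, and it is at least $c$ if $k\le k_\epsilon$. This proves (9). For large $C_1$, it also gives $x_b-x_a\ge d_k/2\ge1/L$.

Let $S=\sum_{i\in A}V(x_i)$ and $J(x,y)=\exp[-N\{V(x)+V(y)\}/2]$. Let $y_1,\dots,y_N$ and $y_1',\dots,y_N'$ be the design points of the $N$ smallest and the $N$ largest elements of $A$. By the inequality between geometric and arithmetic means,

$$\sum_{j\in A}\ell_{j,A}\le Se^{1-S}\le2e^{-S/2}\le\frac2N\sum_{t=1}^NJ(y_t,y_t').\tag{10}$$

Lemma 4(a), (6) and (9) now yield

$$\phi(A)+\sum_{j\in A}\psi(j,A)\le Cp(d_k)/d_k.\tag{11}$$

For $k\le k_\epsilon$, define $\Xi=1+\lambda+\sigma+\omega$, where

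$$\sigma=\frac1N\,\#\{i<k:V(x_i)\le1/N\},\qquad \omega=\sup_{x_a\le s\le x_b}\big[c_1L\min(s-x_a,x_b-s)-U(s)\big]_+ .$$

Since $x_b-x_a\ge c$, we can choose $c_1>0$ so that $\omega$ is at most each of the variables $\Omega(y_t,y_t')$ of Lemma 4(a). Hence $E[e^{-S/2}(1+\omega)]\le Cp(x_b-x_a)$.

The indices $i\ge a$ contribute at most $\lambda$ to $\sigma$. For $i<a$,

$$E\big[e^{-S/2};V(x_i)\le1/N\big]\le\frac CN\sum_tEJ(x_i,y_t')\le Cp(x_b-x_a)\,e^{-cL(x_a-x_i)},$$

and these exponentials sum to $O(N)$. It follows that

$$\sum_{j\in A}E[\ell_{j,A}\Xi]\le C(1+\lambda)\,p(x_b-x_a)\le C(1+\lambda)e^{-c\lambda}p(d_k)\le Cp(d_k).\tag{12}$$

Let $\Xi_k$ be $\Xi$ evaluated at $(k,A_k,Z_{(k)})$. Use Lemma 1 to write $E_\Pi\prod_{k\le k_\epsilon}\Xi_k$ as a sum over permutations, and sum successively over $\pi(n),\dots,\pi(1)$. At step $k$, apply (12) if $k\le k_\epsilon$, (11) if $k_\epsilon<k\le k^\circ$, and $\sum_j\psi(j,A)\le1$ otherwise. These bounds are uniform in $A$, and $1/(1-\phi(A))\le1+\alpha$.

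Dividing by (7) gives $E_\Pi\prod_{k\le k_\epsilon}\Xi_k\le e^{Cn}$. By Jensen's and Markov's inequalities,

$$E_\Pi\,\#\{k\le k_\epsilon:\Xi_k>K\}\le Cn/\log K\qquad\text{for all }K>1.\tag{13}$$

Since $|A_k|=n-k+1$, the definition of $\lambda$ also gives

$$\Xi_k\le K\ \Longrightarrow\ |A_k\cap[1,k)|=|\{k,\dots,n\}\setminus A_k|\le(K+1)N.\tag{14}$$

*Part 3: exhaustion of the mass.* Choose an integer $K$ for which the bound (13) is at most $\epsilon n$, and put $D=\lceil K/\epsilon\rceil$. For $i\le(1-2\epsilon)n$ and $i<k\le i+DN$, call the pair $(i,k)$ *defective* if $\Xi_k>K$ or $V_{(k)}(x_i)\le1/N$.

By the definition of $\sigma$, the expected number of defective pairs is at most $\epsilon nDN+nKN\le2\epsilon nDN$. So the expected number of indices $i$ with more than $DN/2$ defective pairs is at most $4\epsilon n$.

For any other $i\le(1-2\epsilon)n$, let $k^*$ be the largest $k$ for which $(i,k)$ is not defective. The mass of $G_{x_i}$ left after the $k^*$th occupied stick is at most

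$$(1-1/N)^{DN/2}\le e^{-D/2}\le2\epsilon.$$

By (14), $A_{k^*+1}$ has at least $N$ elements within $(D+K+3)N$ of $i$. The same is then true of $A_{k+1}$ for every $k\le k^*$.

Let $I_k$ be the set of indices $i\in[k-DN,(1-2\epsilon)n]$ for which $A_{k+1}$ has at least $N$ elements within $(D+K+3)N$ of $i$. This set is determined by $\pi$, and it is empty for $k>k_\epsilon$.

By (11), $\phi(A_k)\le n^{-1-c}$ for $k\le k_\epsilon$. With probability tending to one, no unoccupied stick therefore precedes the $k_\epsilon$th occupied one. We conclude that

$$E_\Pi\,\frac1n\sum_k\sum_{i\in I_k}W_{i\pi(k)}\ge1-8\epsilon-o(1).\tag{15}$$

Furthermore, $W_{i\pi(k)}\le V_{(k)}(x_i)$. Lemma 3 gives a constant $C_2=C_2(\epsilon)$ such that

$$E_\Pi[V_{(k)}(x_i)\mid\pi]\le\frac{C_2}N\quad(i\in I_k),\qquad E_\Pi\Big(\sum_{i\in I_k}V_{(k)}(x_i)\Big)^2\le C_2.\tag{16}$$

*Part 4: location of the mass.* If $h_nL\to0$, only $o(N)$ design points lie within $h_n$ of any $x_i$. Then (15) and (16) give $M_n(h_n)\le8\epsilon+o(1)$, which proves the first limit.

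Suppose now that $h_nL\to\infty$, and fix integers $K'>1$ and $B>D$. Call $k\le k_\epsilon$ *displaced* if $|\pi(k)-k|>BN$.

If $\pi(k)>k+BN$, then $\pi(k)\in\{l,\dots,n\}\setminus A_l$ for each $l\in(k,k+BN]$. If $\pi(k)<k-BN$, then $\pi(k)\in A_l\cap[1,l)$ for each $l\in(k-BN,k]$. Thus each displaced $k$ is associated with $BN$ values of $l$. Each $l$ is associated with at most $2BN$ values of $k$. By (14), it is associated with at most $2(K'+1)N$ of them if $\Xi_l\le K'$. Hence

$$\#\{\text{displaced }k\}\le\frac{2(K'+1)n}B+2\,\#\{l\le k_\epsilon:\Xi_l>K'\}+2BN .$$

Call $k\le k_\epsilon$ *bad* if it is displaced or $\Xi_k>K'$. By (13), (16) and the Cauchy–Schwarz inequality, the bad steps contribute at most

$$\Big[C_2\Big\{\frac{2(K'+1)}B+\frac C{\log K'}+o(1)\Big\}\Big]^{1/2}$$

to the left side of (15).

If $k$ is not bad, $i\in I_k$ and $|x_i-x_{\pi(k)}|>h_n$, then $i>k+BN$. Using $\Xi_k\le K'$, (3) and (8), we obtain

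$$\sum_{k+BN<i\le(1-2\epsilon)n}V_{(k)}(x_i)\le Ce^{K'-cB}+o(1).$$

Let $n\to\infty$, $B\to\infty$ and $K'\to\infty$, in that order. This gives $\liminf M_n(h_n)\ge1-8\epsilon$ and proves the second limit.

Finally, let $u$ be continuous with $|u|\le1$. Then

$$|G_{x_i}u-P_{x_i}u|\le\Big|\sum_jW_{ij}\{u(Y_j)-P_{x_j}u\}\Big|+\sum_jW_{ij}|P_{x_j}u-P_{x_i}u|+2\Big(1-\sum_jW_{ij}\Big).$$

The last two terms vanish on average, because $M_n(L^{-1/2})\to1$ and $x\mapsto P_xu$ is uniformly continuous.

The law $\Pi$ does not depend on the responses, so the first term has second moment at most $E_\Pi\max_jW_{ij}$. By Lemma 2(b), $V_{(k)}(x_i)\le v(r/2)$ for all $k$ and all $i\in I_k$, except with negligible probability. Hence (15) gives $n^{-1}\sum_iE_\Pi\max_jW_{ij}\le8\epsilon+o(1)$. Since $\epsilon$ is arbitrary, the posterior is consistent. □

### 3.3 Totally positive copulas

The second class is defined by the following condition.

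**(A4)** At any finite set of distinct points of $\mathbb R$, the law of $Z$ has an MTP$_2$ density.

The next result requires no monotonicity of $f$. Hats denote Fourier transforms.

**Theorem 2.** *Assume (A1), (A2) and (A4).*

*(a) There is $h>0$ such that $\limsup_nM_n(h)<1$.*

*(b) Let the responses be real, and let $P_x=Q(\cdot-m(x))$, with $Q$ atomless and $m$ continuous and nonconstant. Suppose that $\hat Q(t)\ne0$ and $|\hat G^0(t)|\le|\hat Q(t)|$ for some $t\neq0$. Then the posterior is inconsistent at $\{P_x\}$.*

The Fourier condition in (b) holds, for example, if the variance of $G^0$ is finite and larger than that of $Q$.

**Proof:** The main step is the uniform bound

$$E_{j,A}V(x)\ge c/n\qquad\text{for all }j\in A\subseteq\{1,\dots,n\},\ x\in[0,1].\tag{17}$$

We first obtain such a bound at one point of a regular grid, and then transfer it by stationarity and total positivity.

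Choose an integer $R\ge3$ with $\rho(R-1)\le\rho(1)/72$. Let $\mathscr G=[-R,R]\cap n^{-1}\mathbb Z$ and $\Theta=\prod_{y\in\mathscr G}\Phi(Z(y))^\beta$, where $\beta$ is a large constant. Let $E_*$ denote expectation under the density proportional to $\Theta^2$.

Put $g=\Phi'/\Phi$ and $g_y=2\beta g(Z(y))$. Since $g'(z)=-zg(z)-g(z)^2$, Gaussian integration by parts gives

$$E_*Z(0)=\sum_{y\in\mathscr G}\rho(y)E_*g_y,\qquad \sum_{y'\in\mathscr G}\rho(y-y')E_*[g_yg_{y'}]=E_*\big[g_y\{2Z(y)+g(Z(y))\}\big].\tag{18}$$

By Lemma 2(a,b), the event $\{Z(y)<r/2\}$ contributes $O(n^{-10})$ to the last expectation. The event $\{Z(y)>2r\}$ contributes $O(n^{-3})$. That expectation is therefore at most $5rE_*g_y+O(n^{-3})$.

Let $X$ be the sum of the $g_y$ over an interval of length one. Summing the second identity over that interval gives $\rho(1)(E_*X)^2\le5rE_*X+o(1)$. Hence $E_*X\le6r/\rho(1)$.

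The points with $|y|>R-1$ consequently contribute at most $r/6$ to the first identity in (18). On the other hand, $E_*Z(0)\ge r/3$ by Lemma 2(a,b). So some $y_0\in\mathscr G$ with $|y_0|\le R-1$ satisfies $E_*g_{y_0}\ge cr/n$. Since $g\le Crv$ on $[r/2,2r]$, we obtain $E_*V(y_0)\ge c/n$.

Next, $\Phi(z)\le\Phi(z+2/r)^2$ for $z\ge r/2$. Lemma 2(b,c) therefore gives $E\Theta\le CE\Theta^2$, and so

$$E[V(y_0)\Theta^2]\ge(c/n)\,E\Theta .\tag{19}$$

Given $x\in[0,1]$, translate the grid by $x-y_0$, keeping the notation $\Theta$. The translated grid spans $[0,1]$, and (19) holds with $x$ in place of $y_0$.

Put $\Lambda=\prod_{i\in A\setminus\{j\}}\Phi(Z(x_i))^{1/\alpha}\le1$. Under the density proportional to $\Lambda$, the values of $Z$ at the finitely many points involved are MTP$_2$. The variables $V(x)$ and $V(x_j)$ are decreasing in $Z$, while $\Theta$ is increasing. Thus

$$E_{j,A}V(x)\ge\frac{E[V(x)\Lambda]}{E\Lambda}\ge\frac{E[V(x)\Lambda\Theta]}{E[\Lambda\Theta]}\ge\frac{E[V(x)\Lambda\Theta]}{E\Theta}.$$

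Divide $[0,1]$ into equal cells of length about $n^{-\eta}$, with $\eta>0$ small. By (A2), each cell has at most $C$ times as many design points as grid points. By (A1), except with negligible probability, $|Z|\le L$ on $[0,1]$ and $Z$ oscillates by at most $1/L$ on each cell.

On this event, (4) shows that $-\log\Phi(Z)$ varies by a bounded factor on each cell. Hence $\Lambda\ge\Theta$ there, provided $\beta$ exceeds a constant depending only on $f$ and $\alpha$. Since $E\Theta\ge n^{-C}$, inequality (17) follows from (19).

Now fix a small $\delta>0$, put $k_0=\lfloor\delta n\rfloor$, and condition on $\pi$. Divide the indices into blocks of $N$ consecutive elements. Let $B$ consist of the elements of $A_{k_0+1}$ whose block has at least $N/2$ elements in $A_{k_0+1}$. Then $|B|\ge n-2\delta n-N$.

By Lemma 2(b,c), $\sum_{i\in B}E_\Pi[V_{(k)}(x_i)\mid\pi]\le C$ for all $k\le k_0$, with $C$ independent of $\delta$. Thus all but $C'\delta n$ indices $i$ satisfy

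$$\sum_{k\le k_0}E_\Pi[V_{(k)}(x_i)\mid\pi]\le\tfrac12 ,$$

where $C'$ is also independent of $\delta$.

By (2), for small $\delta$, the conditional probability that no unoccupied stick precedes the $k_0$th occupied one is at least $1/2$. Conditional independence and (17) give, for these indices $i$,

$$E_\Pi[W_{i\pi(k)}\mid\pi]\ge\frac c{4n}\qquad\text{for every }k\le k_0 .\tag{20}$$

Take $C'\delta\le1/2$, and take $h$ so small that at most $k_0/2$ design points lie within $h$ of any point. Then (20) gives $1-M_n(h)\ge c\delta/16-o(1)$, which proves (a).

For (b), let $u(y)=e^{\mathrm ity}$ and $\Delta(x,x')=1-\cos[t\{m(x)-m(x')\}]$. Average the posterior mean of $G_{x_i}u$ over the responses, and project it on the direction of the complex number $P_{x_i}u$. Since $|\hat G^0(t)|\le|\hat Q(t)|$, this gives

$$E|G_{x_i}u-P_{x_i}u|\ge|\hat Q(t)|\sum_jw_{ij}\Delta(x_i,x_j).$$

Because $m$ is continuous and nonconstant, $c_2=\inf_{x'}\int\Delta(x,x')\,dF(x)$ is positive. By (20), the average over $i$ of the last sum is at least $(c\delta/4)(c_2-2C'\delta)-o(1)$. This is positive for small $\delta$, so consistency fails for the real or the imaginary part of $u$. □

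### 3.4 The Matérn and powered exponential families

In the notation of Barrientos et al. (2012), these families are

$$\rho(x)=\frac{(|x|/\tau)^\kappa\mathscr K_\kappa(|x|/\tau)}{2^{\kappa-1}\Gamma(\kappa)}\quad(\kappa>0),\qquad \rho(x)=e^{-(|x|/\tau)^\kappa}\quad(0<\kappa\le2).$$

Let $\kappa_0=1/2$ for the first family and $\kappa_0=1$ for the second. In both cases, $\kappa=\kappa_0$ gives $e^{-|x|/\tau}$. All members satisfy (A1), and all give full weak support by Theorem 3 of that paper.

**Corollary 1.** *Assume (A2), and let $\rho$ belong to one of these families.*

*(a) If $\kappa>\kappa_0$, $f$ is strictly monotone and $\tau$ exceeds a constant depending only on the family and on $\kappa$, then the conclusions of Theorem 1 hold. For the powered exponential family, it suffices that $\exp(\tau^{-\kappa})-1<\kappa\tau^{-\kappa}$.*

*(b) If $\kappa\le\kappa_0$, then the conclusions of Theorem 2 hold for every $\tau$.*

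*In particular, suppose that the responses are real and $f$ is strictly monotone. Some range $\tau$ makes the posterior consistent at all weakly continuous atomless families if and only if $\kappa>\kappa_0$.*

**Proof:** In case (a), $\gamma$ is Lipschitz. To obtain (A3), it suffices to show that $\inf_{0<x\le1}x\gamma'(x)/\gamma(x)>1$.

For the powered exponential family, this ratio is $\kappa s/(e^s-1)$ with $s=(x/\tau)^\kappa$, and it decreases in $s$. For the Matérn family, $\gamma'(x)$ is proportional to $x^\kappa\mathscr K_{\kappa-1}(x/\tau)$. This function is regularly varying at zero with index $\min(1,2\kappa-1)$. The ratio therefore tends to $\min(2,2\kappa)>1$ as $x/\tau\to0$.

Part (b) follows from Lemma 5. For the last assertion, note that $|\hat G^0(1)|<1$ because $G^0$ is atomless. Theorem 2(b) then applies to a normal $Q$ with small variance. □

## 4 Concluding remarks and future research

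Copulas that give the same weak support can give smoothers with different bandwidths, and can decide whether the posterior is consistent. Even under the assumptions of Theorem 1, localization is slow. The order $1/\log n$ is the same for every admissible precision, range and smoothness, and it is much larger than the polynomial bandwidths of classical smoothing.

Several cases are not settled here. They include smooth correlations with short range, the spherical correlation, and superadditive variograms with uniform or nonmonotone designs. In particular, we have not shown that superadditivity is necessary for consistency. Our conclusions are averages over the design, not pointwise statements. They concern the direct model, and imply no inconsistency for kernel mixtures.

Multivariate predictors are a natural next case. The front would then be a surface, and it is unclear whether the posterior could distinguish distant points on it.

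## References

Adler, R. J., Moldavskaya, E., and Samorodnitsky, G. (2014). "On the existence of paths between points in high level excursion sets of Gaussian random fields." *The Annals of Probability*, 42: 1020–1053.

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Arbel, J., Mengersen, K., and Rousseau, J. (2016). "Bayesian nonparametric dependent model for partially replicated data: the influence of fuel spills on species diversity." *The Annals of Applied Statistics*, 10: 1496–1516.

Barrientos, A. F., Jara, A., and Quintana, F. A. (2012). "On the support of MacEachern's dependent Dirichlet processes and extensions." *Bayesian Analysis*, 7: 277–310.

De Blasi, P., Lijoi, A., and Prünster, I. (2013). "An asymptotic analysis of a class of discrete nonparametric priors." *Statistica Sinica*, 23: 1299–1321.

Franzolini, B., Lijoi, A., Prünster, I., and Rebaudo, G. (2025). "Multivariate species sampling models." arXiv:2503.24004.

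Gnedin, A. and Pitman, J. (2005). "Regenerative composition structures." *The Annals of Probability*, 33: 445–479.

Iturriaga, A., Sing Long, C. A., and Jara, A. (2022). "On dependent Dirichlet processes for general Polish spaces." arXiv:2205.05635.

James, L. F. (2008). "Large sample asymptotics for the two-parameter Poisson–Dirichlet process." *IMS Collections*, 3: 187–199.

Jang, G. H., Lee, J., and Lee, S. (2010). "Posterior consistency of species sampling priors." *Statistica Sinica*, 20: 581–593.

Karlin, S. and Rinott, Y. (1980). "Classes of orderings of measures and related correlation inequalities. I." *Journal of Multivariate Analysis*, 10: 467–498.

Linero, A. R. (2026). "A simple example of Bayesian nonparametric inconsistency." arXiv:2607.28958.

MacEachern, S. N. (1999). "Dependent nonparametric processes." In *ASA Proceedings of the Section on Bayesian Statistical Science*.

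— (2000). "Dependent Dirichlet processes." Technical report, The Ohio State University.

Marcus, M. B. and Rosen, J. (2006). *Markov Processes, Gaussian Processes, and Local Times*. Cambridge University Press.

Norets, A. and Pelenis, J. (2014). "Posterior consistency in conditional density estimation by covariate dependent mixtures." *Econometric Theory*, 30: 606–646.

Pati, D., Dunson, D. B., and Tokdar, S. T. (2013). "Posterior consistency in conditional distribution estimation." *Journal of Multivariate Analysis*, 116: 456–472.

Schilling, R. L., Song, R., and Vondraček, Z. (2012). *Bernstein Functions*, 2nd edition. De Gruyter.

Silverman, B. W. (1984). "Spline smoothing: the equivalent variable kernel method." *The Annals of Statistics*, 12: 898–916.

## Appendix A

**Lemma 2.** *Assume (A1). Fix a compact interval $I\supseteq[0,1]$ and constants $\beta,D>0$ and $t\ge0$. Let $\mathscr A$ be a list of $O(n)$ points of $I$. Let $T$ be either $1$ or $V(x)$ for some $x\in I$, and put*

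$$\ell_t=T\prod_{y\in\mathscr A}\Phi(Z(y)+t/r)^\beta.$$

*Let $P_t$ and $E_t$ refer to the density proportional to $\ell_t$, and write $\|Z\|=\sup_I|Z|$. The following hold uniformly in $\mathscr A$ and $T$.*

*(a) $E\ell_t\ge n^{-C}$, and $E_t[(1+\|Z\|)^2;\|Z\|>Kr]\le n^{-10}$ for some constant $K$ independent of $t$.*

*(b) Except with negligible $P_t$-probability, $Z\ge r/2$ on every subinterval of $I$ that has length at most $D/L$ and contains at least $N/2$ points of $\mathscr A$.*

*(c) $E\ell_t\le CE\ell_0$, and $E_t\big(\sum_{y\in\mathscr A}V(y)\mathbf 1\{Z(y)\ge r/2\}\big)^2\le C$.*

**Proof:** Write $Z=Z(0)\rho+Z'$, where $Z'$ is independent of $Z(0)$, and put $b=3/\min_I\rho$. The event $\{br\le Z(0)\le(b+1)r,\ \|Z'\|\le r\}$ has probability at least $n^{-C}$. On it, $2r\le Z\le(b+2)r$, so $\ell_t\ge\ell_0\ge n^{-C}$. Since $\ell_t\le1$, it follows that $P_t\le n^CP$. The Borell–TIS inequality completes (a).

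The same inequality shows that, except with negligible probability, $|Z(x)-Z(y)|\le r/4$ whenever $|x-y|\le D/L$. If this holds and the conclusion of (b) fails, then $Z\le3r/4$ at $N/2$ points of $\mathscr A$. In that case $\ell_t\le\exp(-n^{1/3})$. This proves (b).

For (c), put $t'=t/\min_I\rho$. By (5),

$$E\ell_0=e^{-t'^2/(2r^2)}\,E\big[e^{-t'Z(0)/r}\,\ell_0(Z+t'\rho/r)\big].$$

On $\{\|Z\|\le Kr\}$, the integrand is at least $c\,\ell_t(Z)$, by (4). This proves the first bound.

It also follows that $E_t[\ell_{t+2}/\ell_t]\le C$. Every factor of this ratio is at least one. For $r/2\le z\le Kr$,

$$\log\Phi(z+(t+2)/r)-\log\Phi(z+t/r)\ge c\,v(z).$$

So the sum in (c) has a bounded exponential moment on $\{\|Z\|\le Kr\}$. On the complement it is $O(n)$, and (a) applies. □

**Lemma 3.** *Assume (A1) and (A2), and let $\rho$ be Lipschitz on $[0,1]$. Fix $D\ge1$. For $j\in A$, call an index $i$ covered if $A\setminus\{j\}$ has at least $N$ elements within $DN$ of $i$. Then, uniformly in $j$ and $A$,*

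$$E_{j,A}V(x_i)\le C/N\ \text{ for covered }i,\qquad E_{j,A}\Big(\sum_{i\text{ covered}}V(x_i)\Big)^2\le C .$$

**Proof:** Use the notation of Lemma 2 with $I=[0,1]$ and $\ell_0=\ell_{j,A}$. Let $|i-l|\le DN$ and $|i'-l'|\le DN$. On $\{\|Z\|\le Kr\}$, (4) gives

$$V(x_i)V(x_{i'})\le V(x_l)V(x_{l'})\sum_Xe^X,$$

where $X$ runs over the four variables $Cr[\pm\{Z(x_i)-Z(x_l)\}\pm\{Z(x_{i'})-Z(x_{l'})\}]$.

Since $\rho$ is Lipschitz, $\operatorname{Var}(X)\le C$ and $|\operatorname{Cov}(X,Z(y))|\le t/r$ on $[0,1]$, for some constant $t$. Apply (5). By (4), the resulting shift changes each of the three factors $V$ by at most a constant multiple. Together with Lemma 2(a,c), this gives

$$E_0[V(x_i)V(x_{i'})]\le CE_t[V(x_l)V(x_{l'})]+n^{-10}.$$

In the same way, $E_0V(x_i)\le CE_tV(x_l)+n^{-10}$.

For covered $i$ and $i'$, average over $N$ admissible choices of each of $l,l'\in A\setminus\{j\}$. Each $l$ is used by at most $2DN+1$ indices $i$. By Lemma 2(b), all the indices used satisfy $Z(x_l)\ge r/2$, except with negligible probability. Both claims now follow from Lemma 2(c). □

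**Lemma 4.** *Assume (A1)–(A3). Let $0\le x<y\le1$ and $d=y-x\ge1/L$, and define $p$ and $J$ as in the proof of Theorem 1.*

*(a) There is a random variable $\Omega=\Omega(x,y)\ge0$ such that*

$$U(s)\ge cLd\min(s-x,y-s)-\Omega\quad(x\le s\le y),\qquad E[J(x,y)(1+\Omega)]\le Cp(d)/d .$$

*(b) If $x=x_m$, $y=1$, $j\in A\subseteq\{m,\dots,n\}$ and $j<m+N$, then $\psi(j,A)\ge c\,d^Cp(d)/N$.*

**Proof:** Regression on $Z(x)$ and $Z(y)$ gives

$$U(s)=r^2\{h(s)-1\}+\frac{U(x)+U(y)}2h(s)+\frac{U(x)-U(y)}2h^-(s)+r\zeta(s),\tag{21}$$

where

$$h(s)=\frac{\rho(s-x)+\rho(y-s)}{1+\rho(d)},\qquad h^-(s)=\frac{\rho(s-x)-\rho(y-s)}{\gamma(d)}.$$

The centered Gaussian process $\zeta$ is independent of $(U(x),U(y))$ and vanishes at $x$ and $y$.

Put $e(s)=\min(s-x,y-s)$ and $b=r^2\gamma(d)/d\ge cLd$. On $[x,y]$ we have $|h^-|\le1$ and $h\le2$. By (A3), we also have $r^2(h-1)\ge c_0be/2$.

Superadditivity gives $\gamma(t)\le2t\gamma(d)/d$ for $t\le d$. The increments of $r\zeta$ therefore have variance at most $4b|s-s'|$. Define

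$$\Omega_0=\sup_{x\le s\le y}\{-r\zeta(s)-c_0b\,e(s)/4\}\ge0 .$$

Apply the Sudakov–Fernique inequality on each half of $[x,y]$, comparing with a standard Brownian motion $\mathsf B$. This gives

$$E\Omega_0\le2E\sup_{t\ge0}(2\mathsf B_t-c_0t/4)=16/c_0.$$

The first inequality in (a) now holds with $\Omega=\Omega_0+2|U(x)|+2|U(y)|$.

The density of $(U(x),U(y))$ at $(u,u')$ is

$$\frac{p(d)}{2\pi\sqrt{1-\rho(d)^2}}\exp\Big\{-\frac{u+u'}{1+\rho(d)}-\frac{(u+u')^2}{4r^2(1+\rho(d))}-\frac{(u-u')^2}{4r^2\gamma(d)}\Big\}.\tag{22}$$

If $u,u'\ge-r^2$, then by (3) the product of this density and $J$ is at most $Cd^{-1}p(d)e^{-(|u|+|u'|)/2}$. Otherwise $J\le e^{-cN}$, whereas $p(d)\ge n^{-3}$ and $E\Omega\le Cr^2$. Integration proves the second inequality in (a).

For (b), put $u_0=\log(1/d)\le\log L$. Since $x_j-x\le C/L$ and $\gamma$ is Lipschitz, both $r^2\{h(x_j)-1\}$ and $\operatorname{Var}(r\zeta(x_j))$ are bounded. For a large constant $C_3$, (22) shows that the event

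$$U(x),U(y)\in[u_0,u_0+d],\qquad \Omega_0\le C_3,\qquad r\zeta(x_j)\le C_3$$

has probability at least $cd^4p(d)$.

On this event, (21) gives $U(s)\ge u_0+cLd\,e(s)-C$ on $[x,y]$. By (3), $V\le C/N$ there, and

$$\sum_{i\ge m}V(x_i)\le\frac{Cd}N\sum_{i\ge m}e^{-cLd\,e(x_i)}\le C .$$

Thus $\prod_{i\ge m}\{1-V(x_i)\}\ge c$. Also $U(x_j)\le C+2u_0$, so (4) gives $V(x_j)\ge cd^C/N$. Multiplying these bounds proves (b). □

The last lemma is an instance of the classical link between Markovian quadratic forms and precision matrices (see Marcus and Rosen 2006, Chapter 13).

**Lemma 5.** *The Matérn correlations with $\kappa\le1/2$ and the powered exponential correlations with $\kappa\le1$ satisfy (A4).*

**Proof:** In both cases, $1/\hat\rho(w)$ is a Bernstein function of $w^2$. For the Matérn family, it is proportional to $(1+\tau^2w^2)^{\kappa+1/2}$.

In the other family, $\rho$ is completely monotone on $(0,\infty)$. Hence $\hat\rho(w)=\int2s(s^2+w^2)^{-1}\mu(ds)$ for a probability measure $\mu$. This is a Stieltjes function of $w^2$, and the reciprocal of a nonzero Stieltjes function is a Bernstein function (Schilling et al. 2012, Theorem 7.3).

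We may therefore write $1/\hat\rho(w)=a+bw^2+\int(1-e^{-tw^2})\,\nu(dt)$, with $a,b\ge0$ and $\nu$ a positive measure. By Plancherel's formula, the squared norm of the reproducing kernel Hilbert space $\mathbb H$ of $\rho$ is

$$\|u\|_{\mathbb H}^2=a\int u^2+b\int u'^2+\frac12\iiint\{u(x)-u(y)\}^2k_t(x-y)\,dx\,dy\,\nu(dt),$$

where $k_t$ is the $N(0,2t)$ density. Replacing $u$ by $|u|$ does not increase this norm.

The correlation matrix $\Sigma$ at distinct points $y_i$ is nonsingular, since $\hat\rho>0$. Moreover,

$$z^\top\Sigma^{-1}z=\min\{\|u\|^2_{\mathbb H}:u(y_i)=z_i\text{ for all }i\}.$$

Hence $|z|^\top\Sigma^{-1}|z|\le z^\top\Sigma^{-1}z$, where $|z|$ is taken coordinatewise. Taking $z$ to be the difference of two coordinate vectors gives $(\Sigma^{-1})_{ij}\le0$ for $i\ne j$. □
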